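# Multi-Label Classification from Annotators of Random Reliability: When Noise Correction Has Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label noise can be removed by inverting the noise matrix, but under independent flips the norm of the inverse is exponential in the number $s$ of tags. We study correlated noise in which each example is labeled with an unobserved reliability $\theta$, drawn from a known law that does not depend on $s$. We show that the sample cost of this noise is governed by the function $M(z)=\mathbf E\,\theta^z$.

Suppose each tag is kept with probability $\theta$ and is otherwise replaced by a coin flip of fixed bias in $(0,1)$. At any fixed small target error, all bounded losses have sample cost polynomial in $s$ if and only if $1/M$ is polynomially bounded on some right half-plane. The correction then runs in polynomial time. For *regular* laws, which include finite Beta mixtures and finite annotator pools with a perfect member, the optimal exponent is exactly $\max(2\alpha,\zeta)$. Here $\alpha$ is the decay order of $M$, and $\zeta$ measures how far right its complex zeros extend. For the $F_1$, Jaccard and subset 0-1 losses, the exponent is $\alpha$ for every law.

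If tags can only go missing, the $F_1$ and Jaccard exponents of every finite pool tend to $2\zeta$ as the target error tends to zero. Finally, among laws with $\mathbf E\ln(1/\theta)<\infty$, we characterize those that make every correlated editing process correctable at polynomial cost. All Beta laws qualify.

## 1 Introduction

A multi-label annotation consists of many decisions, usually made by one annotator at one sitting. Its errors are therefore correlated. Zhang and Agarwal [16] gave Bayes consistent algorithms for low-rank multi-label losses under class-conditional noise (CCN) with any invertible noise matrix $\mathbf C$. Their general algorithms invert this exponentially large matrix, and their regret bounds scale with $\|(\mathbf C^\top)^{-1}\|_1$. At fixed noise rates, this norm is exponential in the number of tags for independent flipping noise (IFN). It is exponential in the number of groups for their similar-tag switching noise (STSN). They ask for further natural noise models that can be corrected efficiently.

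This leaves a basic question: can noise that corrupts a constant fraction of the tags be corrected, for every loss, at polynomial cost in both samples and time? We answer it for noise whose correlations come from variation in annotator reliability. Throughout, the reliability law is known and fixed as $s$ grows, and the reliability of each individual example is hidden.

| Noise | Losses | Polynomial cost if and only if | Exponent of $s$ |
|---|---|---|---|
| Flipping | $F_1$, Jaccard, subset 0-1 | $1/M$ is polynomially bounded on the positive axis | $\alpha$ |
| Flipping | All bounded losses | $1/M$ is polynomially bounded on some right half-plane | $\max(2\alpha,\zeta)$ for regular laws |
| Missing tags | $F_1$, Jaccard | (not characterized for all laws) | $2\zeta$ as $\epsilon\to0$, for rescaled regular laws |
| All editing processes, $\mathbf E\ln(1/\theta)<\infty$ | All bounded losses | $\lvert M\rvert\ge s^{-O(1)}$ on the disc $\lvert z-s\rvert\le s$ | (not determined) |

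Table 1: Summary of results, at fixed target error $\epsilon\le1/12$. Section 2 defines the terms.

We make the following contributions.

**1. A criterion for polynomial cost.** For flipping noise, we determine exactly which reliability laws allow all bounded losses to be learned at polynomial sample cost (Theorem 1). No rank condition on the loss is needed.

**2. Exact exponents.** Under flipping noise, the $F_1$ cost has the same exponent as the reciprocal probability that a label is entirely correct (Theorem 2). For general losses, and for $F_1$ with missing tags, the complex zeros of $M$ create a second obstruction (Theorems 1 and 3). This obstruction is invisible in the eigenvalues of $\mathbf C$. One consequence is that making an annotator more accurate can raise the optimal exponent without bound.

**3. General correlations.** Under a moment condition, we characterize the laws that work for every editing process (Theorem 4). We also show that any fixed hidden fraction of clean labels gives polynomial sample cost for any pool of IFN annotators with total flip rates bounded away from zero and at most one (Theorem 5).

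**4. Algorithms.** The upper bounds in Theorems 1–4 come from corrections that never form $\mathbf C$. The general correction replaces each noisy label by one new label with a signed weight.

**Related work.**

- **Noise correction.** Correction by the inverse noise matrix is due to [8, 13]. For multi-label problems, [7, 14] treat Hamming-type and ranking losses under IFN, and [16] treats low-rank losses under CCN. The Jaccard loss has full rank [15]. Unbiased estimators of general losses under independently missing tags appear in [10], where the general formula takes time exponential in the number of observed tags.

- **Population recovery.** Under independent symmetric flips at a fixed rate, estimating the probability of one label to fixed accuracy takes $\exp(\Theta(s^{1/3}))$ samples [3, 9]. Our conjunction estimator needs only $O(1/M(s))$ samples when $\alpha<\infty$. The duality between linear estimators and two-point lower bounds comes from [9]. The moment-matching idea in the lower bound of Theorem 2 is adapted from [3].

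- **Annotator models and deconvolution.** Annotator-specific error rates go back to [2], and the keep-or-guess mechanism is used in [6]. Those methods observe who labeled each item. The role of $\alpha$ parallels the distinction between ordinary smooth and supersmooth errors in deconvolution [4]. Zeros of the error's characteristic function are studied in [1]. In our setting $\mathbf C$ stays invertible under flipping noise, and the zeros set a dependence on the dimension.

- **Tools.** Sampling from a signed inverse is the idea behind probabilistic error cancellation [11]. Our resolvent arguments follow the viewpoint of pseudospectra [12].

**Organization.** Section 2 defines the model and Section 3 explains the main ideas. Section 4 gives the algorithms and Section 5 the guarantees. Section 6 works out examples, and Section 7 concludes. Proofs are in the Appendix.

**Notation.** We identify a label with its set of active tags. Signed measures are row vectors with the $\ell_1$ norm, and functions are column vectors with the $\ell_\infty$ norm. For a matrix, $\|\mathbf A\|$ is its largest absolute row sum. We write $\kappa_s=\|\mathbf C^{-1}\|=\|(\mathbf C^\top)^{-1}\|_1$, with $\kappa_s=\infty$ if $\mathbf C$ is singular. The symbols $\lesssim$ and $\gtrsim$ hide constants that do not depend on $s$.

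## 2 Preliminaries and background

**Multi-label classification with noisy labels.** A pair $(X,\mathbf Y)$ is drawn from a distribution $D$ on $\mathcal X\times\mathcal Y$. We take $\mathcal Y=\{0,1\}^s$ unless stated otherwise. The learner observes $(X,\widetilde{\mathbf Y})$, where $\widetilde{\mathbf Y}$ is drawn from row $\mathbf Y$ of a known stochastic matrix $\mathbf C$. For a loss $\mathbf L\in[0,1]^{\mathcal Y\times\mathcal Y}$, let $\mathrm{er}_D[\mathbf h]=\mathbf E\,\ell_{\mathbf Y,\mathbf h(X)}$. The $F_1$, Jaccard and subset 0-1 losses are one minus the respective gains
$$\frac{2|\mathbf y\cap\widehat{\mathbf y}|}{|\mathbf y|+|\widehat{\mathbf y}|}\ \ge\ \frac{|\mathbf y\cap\widehat{\mathbf y}|}{|\mathbf y\cup\widehat{\mathbf y}|}\ \ge\ \mathbf 1(\mathbf y=\widehat{\mathbf y}).$$
As in [16], we set $0/0=1$ in these formulas.

**Random-reliability noise.** Let $\mu$ be a law on $(0,1]$, and let $\mathbf K$ be a stochastic matrix on $\mathcal Y$ describing one edit. For each example, independently draw $\theta\sim\mu$, put $T=\ln(1/\theta)$, and apply $N\sim\mathrm{Poisson}(sT)$ edits. Thus
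$$\mathbf G=s(\mathbf I-\mathbf K),\qquad \mathbf P_\theta=e^{-T\mathbf G},\qquad \mathbf C=\mathbf E\,\mathbf P_\theta .$$
IFN and STSN with better-than-chance rates arise from a constant $\theta$ and a suitable $\mathbf K$.

**Flipping and missing tags.** A *redraw edit* picks a uniformly random tag and resets it to a Bernoulli$(p)$ value. Given $\theta$, each tag is then independently kept with probability $\theta$ and redrawn otherwise. We call this *flipping noise* if $0<p<1$ and *missing-tag noise* if $p=0$.

Let $\Pi$ be the $2\times2$ matrix with both rows equal to $\pi=(1-p,p)$. Then
$$\mathbf P_\theta=\big(\Pi+\theta(I-\Pi)\big)^{\otimes s}=\sum_{k=0}^s\theta^k\mathbf E_k,\qquad \mathbf G=\sum_k k\,\mathbf E_k,\qquad \mathbf C^{-1}=\sum_k\frac{\mathbf E_k}{M(k)}, \tag{1}$$
where the $\mathbf E_k$ are complementary projections and $M(z)=\mathbf E\,\theta^z$ for $\operatorname{Re}z\ge0$.

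**Three quantities attached to $\mu$.** Define
$$\alpha=\limsup_{k\to\infty}\frac{\ln(1/M(k))}{\ln k},\qquad \zeta=\sup\big(\{0\}\cup\{\operatorname{Re}z: M(z)=0\}\big),\qquad d_s=\min_{|z-s|\le s}|M(z)|.$$
Both $\alpha$ and $\zeta$ may be infinite.

**Regular laws.** We call $\mu$ *regular* if, for some $a\ge0$,
$$(1+z)^aM(z)=\int_{[0,\infty)}e^{-tz}\rho(dt)\qquad(\operatorname{Re}z>0),$$
where the signed measure $\rho$ has a nonzero atom at $0$, has no singular continuous part, and satisfies $\int e^{-\sigma t}|\rho|(dt)<\infty$ for all $\sigma>0$. Letting $z\to+\infty$ shows that $a=\alpha$.

**Sample cost.** Let $m_s(\mathbf L,\epsilon)$ be the least positive integer $m$ with the following property. For every $\mathcal X$ and every finite class $\mathcal H$ of at least two classifiers, some learner given $m\lceil\log_2|\mathcal H|\rceil$ noisy examples achieves
$$\mathbf E\,\mathrm{er}_D[\widehat{\mathbf h}]\le\min_{\mathbf h\in\mathcal H}\mathrm{er}_D[\mathbf h]+\epsilon\qquad\text{for all }D.$$
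The learner may be randomized and may predict outside $\mathcal H$. Without noise, this cost is $O(1/\epsilon^2)$. Put
$$m_s(\mathrm{all},\epsilon)=\sup_{\mathbf L}m_s(\mathbf L,\epsilon),\qquad \gamma(\cdot,\epsilon)=\limsup_{s\to\infty}\frac{\ln m_s(\cdot,\epsilon)}{\ln s}.$$
Our lower bounds use a single instance and two classifiers. They therefore also apply to regret relative to the Bayes classifier.

## 3 Key ideas and intuition

**Careful annotators help without being identified.** Suppose a noisy label matches a prescribed pattern on many tags. Under flipping noise with $\alpha<\infty$, careless annotators contribute very little to the probability of this event. Its frequency, suitably rescaled, therefore estimates the clean probability of the pattern. The $F_1$ and Jaccard gains are averages of such patterns.

**Zeros hide information.** Let $\xi=|\mathbf y|/s-p$. Flipping noise of reliability $\theta$ multiplies $\xi$ by $\theta$, up to fluctuations of order $s^{-1/2}$. So $|\xi|^z$ behaves like an eigenfunction of $\mathbf C$ with eigenvalue $M(z)$, even for complex $z$. The approximation breaks down at $|\xi|\approx s^{-1/2}$, where the function has size $s^{-\operatorname{Re}z/2}$. A zero of $M$ should thus attenuate a signal by this factor, at a cost of $s^{\operatorname{Re}z}$ samples.

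**Mixing limits the damage.** To the right of the zeros, $1/M$ is a Laplace transform up to a polynomial factor, provided it grows polynomially. This suggests writing $\mathbf C^{-1}$ as a signed combination of further noise, with weights growing exponentially in the noise duration. Flipping noise mixes by time $\frac12\ln s$, when these weights are still polynomial in $s$.

## 4 Algorithms

### 4.1 General losses: signed relabeling

We replace each $\widetilde{\mathbf Y}$ by a random label $\mathbf Y'$ and a weight $W$ such that
$$\mathbf E[Wf(\mathbf Y')\mid\mathbf Y=\mathbf y]=f(\mathbf y)\qquad\text{for all } f \text{ and }\mathbf y. \tag{2}$$
Any loss can then be minimized on the weighted sample.

**Redraw edits.** Draw $\mathbf Y'$ with probability proportional to $|\mathbf C^{-1}(\widetilde{\mathbf Y},\cdot)|$. Let $W$ be the $\ell_1$ norm of that row times the sign of the selected entry. Symmetry makes this possible without listing the row.

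**Arbitrary edits.** Expand $1/M(s(1-w))=\sum_j b_jw^j$. Draw $j\le J$ with probability proportional to $|b_j|$, apply $j$ further edits to $\widetilde{\mathbf Y}$, and set $W=\operatorname{sign}(b_j)\sum_{i\le J}|b_i|$. This needs only a simulator for one edit.

**Proposition 1 (Signed relabeling).**

*(a) For redraw edits, given $M(1),\dots,M(s)$, the procedure takes $\mathrm{poly}(s)$ arithmetic operations, satisfies (2), and has $|W|\le\kappa_s$.*

*(b) Let $\mathbf K$ be arbitrary. Suppose $\mathbf ET<\infty$ and $d_s>0$, and put $\Lambda=s\,\mathbf ET/d_s^2$. Then $\kappa_s$ and $|W|$ are at most $1/d_s+2\Lambda$. With $J=\lceil(\Lambda/\epsilon)^2\rceil$, identity (2) holds up to an error of $\epsilon\|f\|_\infty$.*

### 4.2 $F_1$, Jaccard and subset 0-1 losses: conjunction reweighting

A *conjunction* is a function $f(\mathbf y)=\mathbf 1(\mathbf y_A=\mathbf b)$. For $l=|\widehat{\mathbf y}|\ge1$, the $F_1$ and Jaccard gains equal, respectively,
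$$\frac1l\sum_{j\in\widehat{\mathbf y}}\int_0^1 2l\,w^{l}\,y_j\,w^{|\mathbf y\setminus\{j\}|}\,dw,\qquad \frac1l\sum_{j\in\widehat{\mathbf y}}\int_0^1 l\,w^{l-1}\,y_j\,w^{|\mathbf y\setminus\widehat{\mathbf y}|}\,dw. \tag{3}$$
Also $w^{|\mathbf y\cap B|}=\mathbf E\,\mathbf 1(\mathbf y_A=\mathbf 0)$ when $A$ contains each element of $B$ independently with probability $1-w$. Hence each gain in (3) is a constant at most $2$ times the mean of a random conjunction with one positive literal. The subset gain is itself a conjunction, as are all three gains when $l=0$.

To correct a gain, draw its conjunction $f$, correct $f$ as follows, and multiply by the constant.

- If $|A|<k_0$, apply the exact inverse of the noise on the tags in $A$.
- If $|A|\ge k_0$, use $f(\widetilde{\mathbf Y})/Z$, where $Z=\mathbf P(\widetilde{\mathbf Y}_A=\mathbf b\mid\mathbf Y_A=\mathbf b)$.

**Proposition 2 (Conjunction reweighting).** *Consider flipping noise with $\alpha<\infty$, and let $\epsilon\in(0,1)$. For a suitable $k_0=k_0(\mu,p,\epsilon)$, the corrected gain has conditional bias at most $\epsilon/4$. Its magnitude and conditional second moment are $\lesssim1/M(s)$.*

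## 5 Sample complexity and regret transfer bounds

**Theorem 1 (All losses under flipping noise).** *Fix $p\in(0,1)$, $\epsilon\in(0,1/12]$ and any law $\mu$ on $(0,1]$.*

*(a) The following are equivalent:*

1. *$\gamma(\mathrm{all},\epsilon)<\infty$.*
2. *$\kappa_s$ is bounded by a polynomial in $s$.*
3. *There are $a,c,\sigma_0>0$ such that $|M(z)|\ge c|z|^{-a}$ whenever $\operatorname{Re}z\ge\sigma_0$.*

*(b) We have $\gamma(\mathrm{all},\epsilon)\ge\max(2\alpha,\zeta)$, and losses of rank at most two witness this bound. If $\mu$ is regular, then*
$$\gamma(\mathrm{all},\epsilon)=\max(2\alpha,\zeta),$$
*and empirical risk minimization after signed relabeling attains this exponent.*

**Theorem 2 (Standard losses under flipping noise).** *Fix $p\in(0,1)$, $\epsilon\in(0,1/12]$ and any law $\mu$ on $(0,1]$. For the $F_1$, Jaccard and subset 0-1 losses, $\gamma(\mathbf L,\epsilon)=\alpha$. This includes the case $\alpha=\infty$.*

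To interpret this, let $p_*=\min(p,1-p)$. The probability that a label is entirely correct lies between $M(s)$ and $\mathbf Ee^{-p_*s(1-\theta)}\le M(p_*s/2)+e^{-p_*s/2}$. Its decay exponent is therefore $\alpha$. In exponent, the learner does exactly as well as one who is shown the correct labels and discards the rest.

**Theorem 3 (Missing tags).** *Let $p=0$.*

*(a) Suppose $\theta=\theta_0\theta'$, where $\theta_0\in(0,1]$ is constant and $\theta'$ has a regular law. For the $F_1$ and Jaccard losses, $\lim_{\epsilon\to0}\gamma(\mathbf L,\epsilon)=2\zeta$. The lower bound holds for every $\mu$.*

*(b) If $\mu$ is regular and $\epsilon\in(0,1/12]$, then $\gamma(\mathrm{all},\epsilon)=2\max(\alpha,\zeta)$.*

**Theorem 4 (Arbitrary edits).** *Assume $\mathbf ET<\infty$ and fix $\epsilon\in(0,1/12]$. The supremum of $m_s(\mathrm{all},\epsilon)$ over all $\mathcal Y\subseteq\{0,1\}^s$ and all $\mathbf K$ is polynomially bounded in $s$ if and only if $1/d_s$ is. Necessity holds even if each edit changes at most one tag.*

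**Theorem 5 (Hidden clean labels in a general pool).** *Let $\delta,\bar\theta\in(0,1)$ and $\mathbf C=\delta\mathbf I+(1-\delta)\mathbf Q$. Suppose $\mathbf Q$ is any mixture of IFN matrices whose flip rates satisfy $0\le1-c^{(j)}_{0,1}-c^{(j)}_{1,0}\le\bar\theta$ for all tags $j$. Then*
$$\kappa_s\le(n+e)\,\delta^{-n},\qquad n=\left\lceil\frac{\ln(4s/\delta)}{\ln(1/\bar\theta)}\right\rceil .$$
*For fixed $\delta$ and $\bar\theta$, it follows that $m_s(\mathrm{all},\epsilon)\le\mathrm{poly}(s)/\epsilon^2$.*

Signed relabeling also fits into the output coding method of [16]. Let $\mathbf L=\mathbf A^\top\mathbf B+\mathbf 1\mathbf t^\top$ with $\mathbf A\in[0,1]^{r\times|\mathcal Y|}$. Fit predictions $\widehat\xi_j(x)$ to the soft labels $\frac12+Wa_{j,\mathbf Y'}/(2\kappa_s)$, using the sum $\psi$ of $r$ logistic losses. Put $\widehat{\mathbf q}=\kappa_s(2\widehat{\boldsymbol\xi}-\mathbf 1)$, and let $\widehat{\mathbf h}(x)$ minimize $\mathbf b_{\widehat{\mathbf y}}^\top\widehat{\mathbf q}(x)+t_{\widehat{\mathbf y}}$. Below, regret means excess risk over the best measurable predictor.

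**Corollary 1 (Regret transfer).** *For redraw edits,*
$$\mathrm{regret}^{\mathbf L}_D[\widehat{\mathbf h}]\le2\kappa_s\max_{\widehat{\mathbf y}}\|\mathbf b_{\widehat{\mathbf y}}\|_2\sqrt{2\,\mathrm{regret}^\psi[\widehat{\boldsymbol\xi}]}.$$
*For flipping noise satisfying the half-plane condition of Theorem 1, both $\kappa_s$ and the time to relabel an example are polynomial in $s$.*

## 6 Examples of reliability laws

**Constant reliability.** If $\theta<1$ is constant, flipping noise is IFN and $\alpha=\infty$. Even the $F_1$ loss then has no polynomial sample bound.

**Beta reliability.** If $\theta\sim\mathrm{Beta}(a,b)$, then $\mu$ is regular, $\alpha=b$, $\zeta=0$ and $d_s\gtrsim s^{-b}$. Under flipping noise, the exponent is $b$ for $F_1$ and $2b$ for general losses. The mean reliability $a/(a+b)$ can be arbitrarily small. By Theorem 4, every editing process has polynomial cost, including tag switching with any number of active tags per group. Finite mixtures of Beta laws are also regular.

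**Finite pools.** A law with an atom at $1$ and no singular continuous part is regular: take $a=0$ and let $\rho$ be the law of $T$. Every finitely supported law therefore satisfies Theorem 3(a).

Suppose two annotators have reliabilities $\theta_1>\theta_2$, and the better one labels a fraction $\delta<1/2$ of the data. Solving $M(z)=0$ gives
$$\zeta=\frac{\ln((1-\delta)/\delta)}{\ln(\theta_1/\theta_2)}.$$

- Under flipping noise with $\theta_1=1$, the $F_1$ cost is bounded independently of $s$, while general losses have exponent $\zeta$. At $\delta=0.1$, improving $\theta_2$ from $0.5$ to $0.9$ raises this exponent from about $3.2$ to about $20.9$.
- Under missing-tag noise, either annotator alone gives $F_1$ exponent $0$. Pooling their labels anonymously gives exponent $2\zeta$ in the limit of small target error.

**The first two criteria differ.** There are laws with arbitrarily small $\alpha$ and with $\zeta=\infty$. Under flipping noise, their $F_1$ exponent is arbitrarily small, while some rank-two losses have no polynomial sample bound.

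Appendix C verifies the claims about Beta laws and constructs the last example.

## 7 Conclusion

Variation in annotator reliability can reduce the cost of multi-label noise from exponential to polynomial. The transform $M$ determines when this happens. Under flipping noise, standard losses depend only on its decay along the positive axis, and general losses also depend on its complex zeros. Two problems remain open: the exact general-loss exponent for irregular laws, and the cost of estimating the reliability law.

# Appendix

## A Supplement to Section 4

### A.1 Proof of Proposition 1

(a) By construction, $\mathbf E[Wf(\mathbf Y')\mid\widetilde{\mathbf Y}]=(\mathbf C^{-1}f)(\widetilde{\mathbf Y})$ and $|W|\le\kappa_s$. This gives (2).

For fixed $\widetilde{\mathbf y}$, the entry $\mathbf P_\theta(\widetilde{\mathbf y},\mathbf y')$ is a product of $s$ linear polynomials in $\theta$. It depends only on the numbers $i$ and $j$ of tags turned off and on. By (1), expanding it and replacing $\theta^k$ by $1/M(k)$ gives the entry of $\mathbf C^{-1}$. There are $O(s^2)$ pairs $(i,j)$, with multiplicities $\binom{|\widetilde{\mathbf y}|}{i}\binom{s-|\widetilde{\mathbf y}|}{j}$. Sample the pair, then choose the changed tags uniformly.

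(b) Let $\phi(w)=M(s(1-w))=\mathbf E\,w^N$, so that $\mathbf C=\phi(\mathbf K)$. On the unit disc, $|\phi|\ge d_s$ and $|\phi'|\le s\,\mathbf ET$. Hence $|(1/\phi)'|\le\Lambda$, and Parseval's identity gives $\sum_j j^2b_j^2\le\Lambda^2$. By Cauchy–Schwarz,
$$\sum_j|b_j|\le1/d_s+2\Lambda,\qquad \sum_{j>J}|b_j|\le\epsilon.$$
The second bound uses $\sum_{j>J}j^{-2}\le1/J$ when $\Lambda>0$, and is trivial when $\Lambda=0$. Thus $\mathbf C^{-1}=\sum_jb_j\mathbf K^j$ converges absolutely, and all claims follow. ∎

### A.2 Proof of Proposition 2

Let $k=|A|$. For $k<k_0$, the correction is unbiased. By (1), its magnitude is at most $3^k/M(k)\lesssim1$.

For $k\ge k_0$, write $Z=\mathbf EZ_\theta$, where $Z_\theta=\prod_{j\in A}(\theta+(1-\theta)\pi(b_j))$. Then
$$\theta^k\le Z_\theta\le e^{-p_*k(1-\theta)},$$
so $Z\ge M(k)\ge M(s)$. If $f(\mathbf y)=1$, the correction has mean exactly $1$. Otherwise some tag mismatches. Each mismatched tag contributes $(1-\theta)\pi(b_j)$, which is at most $1-\theta$ times its factor in $Z_\theta$. The mean is then at most
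$$\frac{\mathbf E[(1-\theta)Z_\theta]}{Z}\le\frac{\epsilon}{16}+\frac{e^{-p_*k\epsilon/16}}{M(k)}.$$
Since $\alpha<\infty$, this is at most $\epsilon/8$ for all $k\ge k_0$, if $k_0$ is large enough.

The correction lies in $[0,1/M(s)]$ and has mean at most $1$, so its second moment is at most $1/M(s)$. Averaging over conjunctions and multiplying by a constant at most $2$ finishes the proof. ∎

## B Supplement to Section 5

### B.1 Upper and lower bounds for a general noise matrix

**Lemma 1.** *Let $V\ge1$ and $\epsilon\in(0,1)$. Suppose each prediction $\widehat{\mathbf y}$ has a possibly randomized statistic $g_{\widehat{\mathbf y}}(\widetilde{\mathbf Y})$ whose conditional mean given $\mathbf Y=\mathbf y$ is within $\epsilon/4$ of $\ell_{\mathbf y,\widehat{\mathbf y}}$. Suppose its magnitude and conditional second moment are at most $V$. Then $m_s(\mathbf L,\epsilon)=O(V/\epsilon^2)$.*

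*Proof.* Minimize the empirical mean of $g_{\mathbf h(X)}(\widetilde{\mathbf Y})$ over $\mathcal H$. With $m\lceil\log_2|\mathcal H|\rceil$ examples, Bernstein's inequality and a union bound show that the expected largest deviation is $O(\sqrt{V/m}+V/m)$. The expected excess error is at most twice this quantity plus $\epsilon/2$. ∎

We write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. If $mH^2(P,Q)\le1/16$, the total variation distance between $P^{\otimes m}$ and $Q^{\otimes m}$ is at most $1/4$. Every test between them then has average error probability at least $3/8$.

**Lemma 2.** *Let $\mathbf u\ne\mathbf 0$ be a complex row vector and $\boldsymbol\eta_0$ a distribution. Write $\mathbf u\mathbf C=\mathbf w_1+\mathbf w_2$, and put*
$$\Delta_1=\sum_{\mathbf y:\,w_1(\mathbf y)\ne0}\frac{|w_1(\mathbf y)|^2}{(\boldsymbol\eta_0\mathbf C)(\mathbf y)},\qquad\Delta_2=\|\mathbf w_2\|.$$
*For $\epsilon\le1/12$, some loss of rank at most two satisfies*
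$$m_s(\mathbf L,\epsilon)\ge c\min\{\|\mathbf u\|^2/\Delta_1,\ \|\mathbf u\|/\Delta_2\},$$
*where $c>0$ is an absolute constant.*

*Proof.* Passing to real or imaginary parts loses at most a factor $2$ in $\|\mathbf u\|$ and does not increase $\Delta_1$ or $\Delta_2$. So assume all vectors are real.

By Cauchy–Schwarz, $|\mathbf u\mathbf 1|=|\mathbf u\mathbf C\mathbf 1|\le\sqrt{\Delta_1}+\Delta_2$. If this upper bound exceeds $\|\mathbf u\|/2$, the claim follows from $m_s\ge1$. Otherwise put
$$\mathbf v=\mathbf u-(\mathbf u\mathbf 1)\boldsymbol\eta_0,\qquad\bar{\mathbf v}=\mathbf v/\|\mathbf v\|,\qquad\boldsymbol\eta_\pm=\tfrac12(\boldsymbol\eta_0+|\bar{\mathbf v}|\pm\bar{\mathbf v}). \tag{4}$$
Then $\|\mathbf v\|\ge\|\mathbf u\|/2$, and $\boldsymbol\eta_\pm$ are distributions.

We have $\mathbf v\mathbf C=\mathbf w_1'+\mathbf w_2'$, where $\mathbf w_i'=\mathbf w_i-(\mathbf w_i\mathbf 1)\boldsymbol\eta_0\mathbf C$. This centering does not increase $\Delta_1$ and at most doubles $\Delta_2$. Use the pointwise inequality
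$$(\sqrt P-\sqrt Q)^2\le\min\{|P-Q|,\ (P-Q)^2/(P+Q)\},$$
and split according to whether $|w_1'|\ge|w_2'|$. This gives
$$H^2(\boldsymbol\eta_+\mathbf C,\boldsymbol\eta_-\mathbf C)\le4\Delta_1/\|\mathbf v\|^2+4\Delta_2/\|\mathbf v\|. \tag{5}$$

The function $\mathbf 1(v(\mathbf y)>0)$ has means $\lambda\pm1/4$ under $\boldsymbol\eta_\pm$, for some $\lambda\in[1/4,3/4]$. Make it the loss of one prediction, and give every other prediction the constant loss $\lambda$. Let $\mathcal H$ contain one prediction of each kind. Choosing the wrong kind costs $1/4$. If $mH^2\le1/16$, the average excess error is therefore at least $3/32>1/12$. Now apply (5). ∎

Apply Lemma 2 with $\mathbf w_1=\mathbf 0$ to a largest row of $\mathbf C^{-1}$, or to a null vector if $\mathbf C$ is singular. Apply Lemma 1 to $g_{\widehat{\mathbf y}}=\mathbf C^{-1}\boldsymbol\ell_{\widehat{\mathbf y}}$. For every noise matrix and $\epsilon\le1/12$, we obtain
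$$c\,\kappa_s\le m_s(\mathrm{all},\epsilon)\le O(\kappa_s^2/\epsilon^2). \tag{6}$$

### B.2 Signals hidden by the zeros of $M$

**Lemma 3.** *Let $\mathbf K$ be arbitrary and let $\mathbf e$ be a distribution. Suppose $\sigma=\operatorname{Re}z>0$ and $z$ is not an eigenvalue of $\mathbf G$. Put $\mathbf u=\mathbf e(\mathbf G-z\mathbf I)^{-1}$.*

*(a) $|M(z)|\ge1/\kappa_s-1/(\sigma\|\mathbf u\|)$.*

*(b) If $M(z)=0$, there is a distribution $\boldsymbol\eta_0$ for which the choice $\mathbf w_1=\mathbf u\mathbf C$ has $\Delta_1$ bounded by a constant depending only on $\mu$ and $z$.*

*Proof.* Differentiate $e^{-z(T-t)}e^{-t\mathbf G}$ in $t$, integrate over $[0,T]$, and average over $T$. Multiplying on the left by $\mathbf u$ gives
$$\mathbf u\mathbf C=M(z)\mathbf u-\int_0^\infty\Psi(t)\,\mathbf e\,e^{-t\mathbf G}\,dt,\qquad\Psi(t)=\mathbf E[e^{-z(T-t)}\mathbf 1(T>t)].$$
Define $\bar\Psi$ in the same way with $\sigma$ in place of $z$. Then $|\Psi|\le\bar\Psi$ and $\int\bar\Psi\le1/\sigma$. Since $\|\mathbf u\|\le\kappa_s\|\mathbf u\mathbf C\|$ when $\mathbf C$ is invertible, (a) follows. For singular $\mathbf C$ it is trivial.

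For (b), let $F(t)=\mathbf E[e^{-\sigma T}\mathbf 1(T\le t)]$. Since $M(z)=0$,
$$\Psi(t)=-e^{zt}\,\mathbf E[e^{-zT}\mathbf 1(T\le t)],$$
so $|\Psi(t)|\le e^{\sigma t}F(t)$. Also $T$ is not almost surely zero, so $\varphi=\bar\Psi/\int\bar\Psi$ is a probability density, and $\varphi\ge\sigma\bar\Psi$.

Take $\boldsymbol\eta_0=\int\varphi(t)\,\mathbf e\,e^{-t\mathbf G}dt$. Then $\boldsymbol\eta_0\mathbf C=\int h(t)\,\mathbf e\,e^{-t\mathbf G}dt$, where
$$h(t)=\mathbf E[\varphi(t-T)\mathbf 1(T\le t)]\ge\sigma\bar\Psi(t)F(t).$$
Here we used $\bar\Psi(t-t')\ge e^{-\sigma t'}\bar\Psi(t)$. In particular, $\Psi$ vanishes wherever $h$ does, and we omit such $t$ below. Apply Cauchy–Schwarz at each label and sum over labels:
$$\Delta_1\le\int\frac{|\Psi|^2}{h}\,dt\le\frac1\sigma\int\min\Big\{e^{\sigma t},\frac{\bar\Psi(t)}{F(t)}\Big\}dt\le\frac{t_0e^{\sigma t_0}}\sigma+\frac1{\sigma^2F(t_0)},$$
for any $t_0$ with $F(t_0)>0$. ∎

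**Lemma 4.** *Consider flipping noise, and let $\mathbf e$ be the point mass at the all-ones label. Put $R=(1-p)\sqrt s/2$. Let $z=\sigma+i\tau$ be a non-integer with $\sigma>0$ and $|z|\le R/2$. Then the vector of Lemma 3 satisfies*
$$\|\mathbf u\|\ge e^{-1/2}e^{\pi|\tau|/2}|\Gamma(-z)|\,R^\sigma-2/R.$$
*If $\sigma\ge1$, then also $e^{\pi|\tau|/2}|\Gamma(-z)|\ge c|z|^{-\sigma-1/2}$ for an absolute constant $c>0$.*

*Proof.* Let $\beta=(1-p)/\sqrt s$ and $r=\pm i\beta$. Using principal branches, choose the sign so that $|r^z|=\beta^\sigma e^{\pi|\tau|/2}$. The function
$$g(\mathbf y)=\prod_j\Big(1-r\,\frac{y_j-p}{1-p}\Big)$$
satisfies $\|g\|_\infty\le(1+1/s)^{s/2}\le\sqrt e$ and $\mathbf e\mathbf P_\theta g=(1-r\theta)^s$. Therefore
$$\mathbf ug=\sum_k\binom sk\frac{(-r)^k}{k-z}=r^z\,\frac{\Gamma(-z)\,s!}{\Gamma(s+1-z)}-\int_r^1r^zv^{-z}(1-v)^s\frac{dv}v, \tag{7}$$
where the integral runs along a straight segment. To check the second equality, first take $\operatorname{Re}z<0$. The sum is then $r^z\int_0^rv^{-z-1}(1-v)^sdv$, and we write $\int_0^r=\int_0^1-\int_r^1$. Both sides are meromorphic in $z$, so the identity extends.

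Since $\sigma\le s/2$,
$$\frac{s!}{|\Gamma(s+1-z)|}\ge\frac{s!}{\Gamma(s+1-\sigma)}\ge(s-\sigma)^\sigma\ge(s/2)^\sigma.$$
The middle step uses $(\ln\Gamma)'(t+1)\ge\ln t$. So the first term on the right of (7) has modulus at least $e^{\pi|\tau|/2}|\Gamma(-z)|R^\sigma$.

For the integral, put $v=r+t(1-r)$ with $t\in[0,1]$. Then $|v|\ge\beta/|1-r|$, which gives $|dv/v|\le(2/\beta)dt$ and $|\log v-\log r|\le2t/\beta$. Because $|z|\le s\beta/4$, we get $|r^zv^{-z}|\le e^{st/2}$. Also $|1-v|^s\le\sqrt e\,e^{-st}$. The integral thus has modulus at most $4\sqrt e/(s\beta)=2\sqrt e/R$. Dividing by $\sqrt e$ proves the first claim.

For $\sigma\ge1$, Stirling's formula and the inequality $|\tau\arg z|\ge\pi|\tau|/2-\sigma$ give
$$|\Gamma(1+z)|=O\big(|z|^{\sigma+1/2}e^{-\pi|\tau|/2}\big)$$
with an absolute constant. The second claim follows from $\Gamma(-z)\Gamma(1+z)=-\pi/\sin\pi z$ and $|\sin\pi z|\le e^{\pi|\tau|}$. ∎

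### B.3 Bounding the inverse for redraw edits

We first record a standard interpolation inequality. For an integer $n>a\ge0$ and any matrix or column vector $\mathbf X$,
$$\|(\mathbf I+\mathbf G)^a\mathbf X\|\lesssim\|\mathbf X\|^{1-a/n}\,\|(\mathbf I+\mathbf G)^n\mathbf X\|^{a/n}. \tag{8}$$
For $a>0$, apply the identity $\lambda^a=c_{a,n}\int_0^\infty(1-e^{-t\lambda})^nt^{-a-1}dt$ to the diagonalizable matrix $\mathbf I+\mathbf G$. Then integrate the bound
$$\|(\mathbf I-e^{-t(\mathbf I+\mathbf G)})^n\mathbf X\|\le\min\{2^n\|\mathbf X\|,\ t^n\|(\mathbf I+\mathbf G)^n\mathbf X\|\}.$$

**Lemma 5.** *Let $R=\sqrt s$ if $0<p<1$, and $R=s$ if $p=0$. Fix $a\ge0$, $\sigma>0$, and a measure $\nu$ on $[0,\infty)$ with $\int e^{-\sigma t}|\nu|(dt)<\infty$. Let $f$ be a fixed sequence satisfying $f(k)=(1+k)^a\int e^{-tk}\nu(dt)$ for all integers $k\ge\sigma$. Then*
$$\Big\|\sum_{k=0}^sf(k)\mathbf E_k\Big\|\lesssim s^a+R^\sigma.$$

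*Proof.* Formula (1) defines $\mathbf P_\theta$ for complex $\theta$. We claim that
$$\|\mathbf P_{\theta+h}\|\lesssim1\qquad\text{for }\theta\in[0,1/2]\text{ and complex }|h|\le2/R. \tag{9}$$
For $p=0$, the norm is at most $(1+2|h|)^s\le e^4$.

For $0<p<1$, a row of the one-tag matrix has the form $P+hv$. Here $P$ is a distribution with entries at least $p_*/2$, while $\sum v=0$ and $\sum v^2\le2$. By Cauchy–Schwarz,
$$\Big(\sum|P+hv|\Big)^2\le\sum\frac{|P+hv|^2}{P}\le1+\frac{4|h|^2}{p_*}.$$
Taking the product over tags proves (9).

Cauchy's estimates now give $\|\mathbf E_k\|\lesssim(R/2)^k$, uniformly in $k$. Since $\mathbf G\mathbf P_\theta=\theta\,\partial_\theta\mathbf P_\theta$, they also give $\|(\mathbf I+\mathbf G)^n\mathbf P_\theta\|\lesssim(1+\theta R)^n$ for fixed $n$ and $\theta\le1/2$. Combining this with (8) and $\|\mathbf G\|\le2s$,
$$\|(\mathbf I+\mathbf G)^a\mathbf P_\theta\|\lesssim\begin{cases}(1+\theta R)^a,&0\le\theta\le1/2,\\ s^a,&1/2\le\theta\le1.\end{cases} \tag{10}$$

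Write
$$\sum_kf(k)\mathbf E_k=\int_{[0,\ln R]}(\mathbf I+\mathbf G)^a\mathbf P_{e^{-t}}\,\nu(dt)+\sum_kr_k\mathbf E_k,$$
where $r_k=f(k)-(1+k)^a\int_{[0,\ln R]}e^{-tk}\nu(dt)$. By (10), the integral has norm
$$\lesssim s^a+\max_{0\le t\le\ln R}e^{\sigma t}(e^{-t}R)^a\lesssim s^a+R^\sigma.$$

Finally, $|r_k|\lesssim(1+k)^aR^{\sigma-k}$. For $k\ge\sigma$, this follows by bounding the tail integral over $t>\ln R$. For the finitely many $k<\sigma$, it follows by bounding the two terms of $r_k$ separately. Hence
$$\sum_k|r_k|\,\|\mathbf E_k\|\lesssim R^\sigma\sum_k(1+k)^a2^{-k}\lesssim R^\sigma.\qquad∎$$

We use the following classical theorem [5, Theorem 4.18.6]. Let a finite signed measure on $[0,\infty)$ have no singular continuous part. If its Laplace transform is bounded away from zero on $\operatorname{Re}z\ge0$, then the reciprocal is the Laplace transform of a finite signed measure on $[0,\infty)$.

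**Lemma 6.** *If $\mu$ is regular, then $\zeta<\infty$. For every $\sigma>\zeta$, there is a measure $\nu$ with $\int e^{-\sigma t}|\nu|(dt)<\infty$ such that*
$$1/M(z)=(1+z)^\alpha\int e^{-tz}\nu(dt)\qquad(\operatorname{Re}z\ge\sigma).$$

*Proof.* The function $\Phi(z)=(1+z)^\alpha M(z)$ is bounded on each half-plane $\operatorname{Re}z\ge\sigma'>0$. It tends uniformly to $\rho(\{0\})\ne0$ as $\operatorname{Re}z\to\infty$. Thus $\zeta<\infty$.

Suppose $\Phi(\sigma_n+i\tau_n)\to0$ with $\sigma_n\ge\sigma$. The $\sigma_n$ must be bounded. By Montel's theorem, along a subsequence $\sigma_n\to\sigma^*$ and the translates $\Phi(\cdot+i\tau_n)$ converge locally uniformly on $\operatorname{Re}z>\zeta$. The limit vanishes at $\sigma^*$. It is not identically zero, because of its behavior at large real part. This contradicts Hurwitz's theorem, since the translates have no zeros in that region.

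So $\Phi$ is bounded away from zero on $\operatorname{Re}z\ge\sigma$. Apply the cited theorem to $e^{-\sigma t}\rho(dt)$. ∎

### B.4 Proof of Theorem 1

Conditions 1 and 2 are equivalent by (6).

**Condition 3 implies condition 2.** The function $1/((1+z)^{a+2}M(z))$ is analytic and $O(|z|^{-2})$ on $\operatorname{Re}z\ge\sigma_0$. By Laplace inversion, on $\operatorname{Re}z>\sigma_0$ it is the transform of a function of size $O(e^{\sigma_0t})$. Apply Lemma 5 to $f=1/M$ with parameters $a+2$ and $\sigma_0+1$.

**Condition 2 implies condition 3.** Suppose $\kappa_s\le s^A$ for all large $s$. Let $z$ be a non-integer with $\sigma=\operatorname{Re}z\ge\sigma_0$, and take $s=\lceil4|z|^4/(1-p)^2\rceil$. In Lemma 4 we then have $R\ge|z|^2$. For a large enough $\sigma_0$, chosen independently of $z$, we have $s\le|z|^5$ and
$$\|\mathbf u\|\ge c\,e^{-1/2}|z|^{\sigma-1/2}-1\ge2|z|^{5A}.$$
Lemma 3(a) gives $|M(z)|\ge\frac12|z|^{-5A}$. Continuity covers integer $z$.

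**Upper bound for regular laws.** Lemmas 5 and 6 give $\kappa_s\lesssim s^\alpha+s^{\sigma/2}$ for every $\sigma>\zeta$. Apply Proposition 1(a) and Lemma 1 with $V=\kappa_s^2$.

**Lower bound $\zeta$.** Fix a zero $z$ with real part $\sigma>0$. It is not real, since $M$ is positive on the positive axis. Lemma 4 gives $\|\mathbf u\|\gtrsim s^{\sigma/2}$ for large $s$. Lemmas 3(b) and 2 then give $m_s(\mathrm{all},\epsilon)\gtrsim s^\sigma$.

**Lower bound $2\alpha$.** This argument also works for $p=0$. Let $\boldsymbol\pi_b=(1-b,b)^{\otimes s}$, and put
$$\mathbf u=\int_{1/3}^{2/3}(1-b,-b)^{\otimes s}db,\qquad\boldsymbol\eta_0=\int_0^1\boldsymbol\pi_b\,db,\qquad\boldsymbol\omega=\int_{1/4}^{3/4}\boldsymbol\pi_b\,db.$$
All the vectors integrated in $\mathbf u$ have the same sign pattern, so $\|\mathbf u\|=1/3$.

The one-tag noise maps $(1-b,-b)$ to $\theta(1-b,-b)+(1-\theta)(1-2b)\pi$. Write the entrywise absolute value of this vector as $\lambda(1-b',b')$. Then $\lambda\le1-\frac23(1-\theta)$, which is at most $\theta^{1/3}$ when $\theta\ge3/4$.

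As $\theta\to1$, the map $b\mapsto b'$ tends to the identity in $C^1[1/3,2/3]$. Choose $\theta_*\in[3/4,1)$ so that $b'\in[1/4,3/4]$ and $\partial b'/\partial b\ge1/2$ whenever $\theta\ge\theta_*$. For such $\theta$, changes of variables give the entrywise bounds
$$|\mathbf u\mathbf P_\theta|\le2\theta^{s/3}\boldsymbol\omega,\qquad\boldsymbol\eta_0\mathbf P_\theta=\frac1\theta\int_{(1-\theta)p}^{\theta+(1-\theta)p}\boldsymbol\pi_b\,db\ge\boldsymbol\omega.$$

Let $\mathbf w_1$ be the contribution of $\theta\ge\theta_*$ to $\mathbf u\mathbf C$, and let $\mathbf w_2$ be the rest. If $\mathbf P(\theta\ge\theta_*)=0$, then $\Delta_1=0$. Otherwise $\Delta_1\le2M(s/3)^2/\mathbf P(\theta\ge\theta_*)$. In both cases $\Delta_2\le e^{-2s(1-\theta_*)/3}$. Lemma 2 gives $\gamma(\mathrm{all},\epsilon)\ge2\alpha$. ∎

### B.5 Proof of Theorem 2

If $\alpha<\infty$, Proposition 2 and Lemma 1 give $m_s(\mathbf L,\epsilon)\lesssim1/M(s)$. It remains to prove the lower bound.

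**Matching moments.** Fix an integer $d\ge1$ and let $\phi(k)=2/(k+2)$. For some $k_*$, no polynomial of degree less than $d$ approximates $\phi$ within $0.495$ on $\{0,\dots,k_*\}$. Otherwise, compactness would give such an approximation on all nonnegative integers. That polynomial would be bounded, hence constant, which is impossible since $\phi(0)=1$ and $\phi(k)\to0$.

Linear programming duality now gives distributions $\rho_\pm$ on $\{0,\dots,k_*\}$ with equal moments of all orders below $d$ and with $\mathbf E_{\rho_+}\phi-\mathbf E_{\rho_-}\phi\ge0.99$. In particular, $\rho_+(0)\ge0.97$ and $\mathbf E_{\rho_-}\phi\le0.01$.

**Two label distributions.** Let $n=s-1$. Under $\boldsymbol\eta_\pm$, the label is empty with probability $1/3$. Otherwise it is $\{1\}\cup S$, where $|S|\sim\rho_\pm$ and $S$ is uniform among subsets of $\{2,\dots,s\}$ of that size.

The empty prediction has gain $1/3$ under both distributions. Under $\boldsymbol\eta_+$, the prediction $\{1\}$ has gain at least $\frac23\cdot0.97$ for all three measures. Under $\boldsymbol\eta_-$, every nonempty prediction has $F_1$ gain at most $\frac23(0.01+2k_*/n)$, and its other two gains are no larger.

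Take $\mathcal H=\{\varnothing,\{1\}\}$. For large $s$, choosing wrongly between an empty and a nonempty prediction costs at least $0.3$. Let $\mathrm{TV}$ be the total variation distance between the two noisy laws. With $m$ examples, the average excess error is at least $0.15(1-m\,\mathrm{TV})$. Hence $m_s(\mathbf L,\epsilon)\ge0.4/\mathrm{TV}$.

**Distance between the noisy laws.** Condition on $\theta<1$ and on a nonempty clean label. Only tags $2,\dots,s$ distinguish the two cases. Put $q=(1-\theta)p$ and $\xi_j=(\widetilde y_j-q)/(q(1-q))$. Given $|S|=k$, the likelihood ratio of these tags relative to Bernoulli$(q)^{\otimes n}$ is
$$\mathbf E_S\prod_{j\in S}(1+\theta\xi_j)=\sum_i\theta^i\frac{\binom ki}{\binom ni}\sum_{|B|=i}\prod_{j\in B}\xi_j.$$
Under the reference law, the inner sum has $L^2$ norm $\binom ni^{1/2}(q(1-q))^{-i/2}$. The terms with $i<d$ cancel between $\rho_+$ and $\rho_-$. The conditional distance is therefore $\lesssim(n(1-\theta))^{-d/2}$ whenever $n(1-\theta)\ge1$.

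Fix $\beta\in(0,1)$. For large $n$, Markov's inequality gives $\mathbf P(1-\theta<n^{\beta-1})\le4M(n^{1-\beta})$. Thus
$$\mathrm{TV}\lesssim M(n^{1-\beta})+n^{-\beta d/2}.$$
Since $M$ is monotone on the positive axis, $\gamma(\mathbf L,\epsilon)\ge\min\{(1-\beta)\alpha,\ \beta d/2\}$. Let $d\to\infty$ and then $\beta\to0$. ∎

### B.6 Proof of Theorem 3

**Upper bound in (a).** Write $\mathbf C=\mathbf P_{\theta_0}\mathbf C'$, where $\mathbf C'$ corresponds to $\theta'$. Let $M'$ and $a$ be the transform and decay order of $\theta'$. The functions $M$ and $M'$ have the same zeros. Fix $\sigma>\zeta$.

The sequences $l\mapsto(1-\theta_0u)^l$, for $u\in(0,1)$, span a dense subspace of the space $c_0$ of sequences tending to zero. Indeed, a summable sequence annihilating all of them has a generating function that vanishes on an interval, so it is zero. We can therefore fix a finite sum $\sum_ic_i(1-\theta_0u_i)^l$ that is within $\epsilon/8$ of $\mathbf 1(l=0)$ for all integers $l\ge0$.

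By Section 4.2, it suffices to correct the conjunctions $f=y_j\mathbf 1(\mathbf y_A=\mathbf 0)$, with $j\notin A$, and $f=\mathbf 1(\mathbf y_A=\mathbf 0)$. Put
$$g_0(\mathbf y)=\frac{y_j}{\theta_0}\sum_ic_i(1-u_i)^{|\mathbf y_A|},\qquad g=(\mathbf C')^{-1}g_0,$$
omitting the factor $y_j/\theta_0$ in the second case. Then $\mathbf Cg=\mathbf P_{\theta_0}g_0$ is within $\epsilon/8$ of $f$.

The function $\mathbf P_\theta g_0$ is obtained from $g_0$ by replacing $u_i$ by $\theta u_i$ and $y_j$ by $\theta y_j$. Each of its derivatives at $\theta=1$ is bounded independently of $s$, because $l^n(1-u_i)^l$ is bounded in $l$. By (8), $\|(\mathbf I+\mathbf G)^ag_0\|_\infty\lesssim1$.

By Lemma 6, we may apply Lemma 5, with power $0$, to the sequence $1/((1+k)^aM'(k))$. This gives $\|g\|_\infty\lesssim s^\sigma$. Lemma 1 yields $\gamma(\mathbf L,\epsilon)\le2\sigma$.

**Lower bound in (a).** Let $M(z)=0$ with $\sigma=\operatorname{Re}z>0$. Work first with the noise on the $n=s-1$ tags other than tag $1$. Let $\mathbf u$ be the vector of Lemma 3 started from the all-ones label. It is permutation invariant. If $u_k$ is its total mass on labels of size $k$, then
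$$(k-z)u_k=(k+1)u_{k+1}\quad(k<n),\qquad(n-z)u_n=1.$$
Consequently,
$$u_k=(-1)^k\binom zk u_0,\qquad u_0=\frac{n!}{\prod_{j=0}^n(j-z)}\sim\Gamma(-z)\,n^z.$$
Since $|\binom zk|\lesssim k^{-\sigma-1}$, we have $\|\mathbf u/u_0\|\lesssim1$.

Apply the construction (4) to $\operatorname{Re}(\mathbf u/u_0)$, with $\boldsymbol\eta_0$ from Lemma 3(b). Here $\Delta_1\lesssim n^{-2\sigma}$ and $\Delta_2=0$. Thus $v(\varnothing)=1-o(1)$ and $\|\mathbf v\|\lesssim1$. By (4) and (5),
$$\eta_+(\varnothing)-\eta_-(\varnothing)\gtrsim1,\qquad H^2(\boldsymbol\eta_+\mathbf C,\boldsymbol\eta_-\mathbf C)\lesssim n^{-2\sigma}.$$

Now define two laws on all $s$ tags. With probability $\lambda$, the label is $\{1\}$. Otherwise it is empty with probability $0.9$ and is drawn from $\boldsymbol\eta_\pm$ with probability $0.1$. Choose $\lambda\in[9/19,1/2]$ so that the two probabilities of the empty label are $\lambda\pm g_s$. Then $g_s\ge g_*$ for a constant $g_*>0$ and all large $s$.

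For both losses, the empty prediction has gain $\lambda\pm g_s$, and the prediction $\{1\}$ has gain $\lambda$. Every other prediction has gain at most $\frac23\lambda+0.1<\lambda$. Choosing wrongly between an empty and a nonempty prediction therefore costs at least $g_*$. By convexity, adding the common components does not increase $H^2$. So $m_s(\mathbf L,\epsilon)\gtrsim s^{2\sigma}$ for every $\epsilon<3g_*/8$. Taking the supremum over zeros proves (a).

**Part (b).** Lemmas 5 and 6 give $\kappa_s\lesssim s^\alpha+s^\sigma$ for every $\sigma>\zeta$, and (6) gives the upper bound. The lower bound $2\alpha$ was proved in B.4. For a zero with real part $\sigma>0$, the calculation above with $n=s$ gives $\|\mathbf u\|\gtrsim s^\sigma$. Lemmas 3(b) and 2 then give the lower bound $2\sigma$. ∎

### B.7 Proof of Theorem 4

Sufficiency follows from Proposition 1(b) and (6).

For necessity, (6) gives an $A$ such that $\kappa_s\le s^A$ for all large $s$ and all edits changing at most one tag. Let $|z-s|\le s$ and $\sigma=\operatorname{Re}z$, so that $|z|^2\le2s\sigma$. If $|z|\,\mathbf ET\le1/2$, then $|M(z)|\ge1/2$. Otherwise $\sigma\gtrsim1/s$, uniformly in $z$.

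In the latter case, use $2s$ tags. List their labels in Gray code order $\mathbf y^0,\dots,\mathbf y^n$, where $n=4^s-1$. Let an edit move to the next label, with the last label absorbing. Then $\mathbf G-z\mathbf I=2s(w\mathbf I-\mathbf K)$, where $w=1-z/(2s)$ and
$$|w|^2\le1-\frac\sigma{2s}\le1-\frac c{s^2}$$
for a constant $c=c(\mu)>0$.

Suppose $z\ne2s$. The vector of Lemma 3 started at $\mathbf y^0$ satisfies $u(\mathbf y^{n-1})=w^{-n}/(2s)$. Hence $\sigma\|\mathbf u\|\ge2(2s)^A$ for all large $s$, uniformly in $z$. Lemma 3(a) gives $|M(z)|\ge\frac12(2s)^{-A}$, and continuity covers $z=2s$. The discs are nested, so this bound for large $s$ also covers small $s$. ∎

### B.8 Proof of Theorem 5

For $S\subseteq\{1,\dots,s\}$, write $\mathbf y^S=\prod_{j\in S}y_j$. An IFN matrix maps this monomial to $\prod_{j\in S}(\theta_jy_j+c^{(j)}_{0,1})$, where $\theta_j=1-c^{(j)}_{0,1}-c^{(j)}_{1,0}$. The coefficients are nonnegative and sum to at most one.

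So $\mathbf C$ is triangular in the monomial basis, with diagonal entries at least $\delta$. It is invertible, and induction on $|S|$ gives
$$\|\mathbf C^{-1}\mathbf y^S\|_\infty\le(2/\delta)^{|S|}.$$

The matrix $\mathbf Q^n$ is a mixture of IFN matrices with every $\theta_j\le\bar\theta^n$. In each one-tag factor, the two rows differ by at most $2\bar\theta^n$ in $\ell_1$. Thus, if $\|f\|_\infty\le1$, the coefficient of $\mathbf y^S$ in $\mathbf Q^nf$ has modulus at most $(2\bar\theta^n)^{|S|}$. By the choice of $n$,
$$\|\mathbf C^{-1}\mathbf Q^n\|\le(1+4\bar\theta^n/\delta)^s\le e.$$
With $\lambda=(1-\delta)/\delta$, we have
$$\mathbf C^{-1}=\frac1\delta\sum_{i<n}(-\lambda\mathbf Q)^i+(-\lambda)^n\mathbf C^{-1}\mathbf Q^n.$$
This gives the bound on $\kappa_s$, and Lemma 1 gives the sample bound. ∎

### B.9 Proof of Corollary 1

We follow the plug-in argument of [16, Theorem 3]. Let $q_j(x)=\mathbf E[a_{j,\mathbf Y}\mid X=x]$. By (2), the $j$-th soft label has conditional mean $\frac12+q_j(x)/(2\kappa_s)$. Pinsker's inequality therefore gives
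$$\mathbf E\|\widehat{\mathbf q}(X)-\mathbf q(X)\|_2^2\le2\kappa_s^2\,\mathrm{regret}^\psi[\widehat{\boldsymbol\xi}].$$
The conditional regret of the plug-in prediction is at most $2\max_{\widehat{\mathbf y}}\|\mathbf b_{\widehat{\mathbf y}}\|_2\,\|\widehat{\mathbf q}(x)-\mathbf q(x)\|_2$. Jensen's inequality proves the bound. The last claim follows from Theorem 1(a) and Proposition 1(a). ∎

## C Supplement to Section 6

**Beta laws.** For $\theta\sim\mathrm{Beta}(a,b)$,
$$M(z)=\frac{\Gamma(a+b)\,\Gamma(a+z)}{\Gamma(a)\,\Gamma(a+b+z)}.$$
This function has no zeros on $\operatorname{Re}z\ge0$. Stirling's formula gives $(1+z)^bM(z)=c+O(1/|1+z|)$ there, with $c>0$. Hence $\alpha=b$, $\zeta=0$ and $d_s\gtrsim s^{-b}$.

The remainder lies in the Hardy space $H^2$ of the half-plane. By the Paley–Wiener theorem, it is the Laplace transform of a function in $L^2(0,\infty)$. That function is integrable against $e^{-\sigma t}$ for every $\sigma>0$, so the law is regular.

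For a finite mixture, let $b_0$ be the smallest second parameter. Each component with $b>b_0$ acquires the factor $(1+z)^{b_0-b}$, which is the Laplace transform of a Gamma density. The mixture is therefore regular with $\alpha=b_0$.

**Small $\alpha$ with $\zeta=\infty$.** Let $T=B^{-j}$ with probability $3\cdot4^{-j}$ for $j\ge1$. Since $M(k)\ge e^{-1}\mathbf P(T\le1/k)$, we have $\alpha\le\ln4/\ln B$. Moreover,
$$\frac{M(B^j\xi)}{3\cdot4^{-j}}=\sum_{i=1}^{j-1}4^ie^{-B^i\xi}+e^{-\xi}+\sum_{i\ge1}4^{-i}e^{-B^{-i}\xi}.$$
Consider the disc of radius $1/2$ around $\ln3+\pi\sqrt{-1}$. On this disc, the right side tends to $e^{-\xi}+1/3$ as $B\to\infty$, uniformly in $\xi$ and $j$. The limit vanishes at the center and nowhere else in the disc. For every sufficiently large $B$, Rouché's theorem therefore gives, for each $j$, a zero of $M$ with real part at least $B^j/2$. Thus $\zeta=\infty$.

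## D Limitations

The reliability law is known, fixed as $s$ grows, and independent of the instance. The exact exponents are asymptotic, and their hidden constants depend on the law and the target error. For irregular laws, Theorem 1 decides whether the general-loss exponent is finite but does not determine its value. The lower bound in Theorem 3(a) uses the convention that an empty prediction has gain one on an empty label. Our running-time claims concern the correction step. Optimization over a hypothesis class and decoding for a given loss are separate computational problems.
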